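\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of the Finite-Time Guarantee for\\ Graph-Structured Supervisory Switching Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Sun and Jadbabaie on supervisory control of partially observed linear systems.
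The theorem says that their exponential-weights supervisor finds the matching controller among $N$ candidates in $O(\alpha\log(N/\delta))$ episodes with probability $1-\delta$, and then has finite $\mathcal L_2$-gain.
Here $\alpha$ is the independence number of a directed graph that records which controllers can test which models.
The original proof combines a regret inequality, three martingale concentration bounds and a logarithmic graph inequality.
We replace the regret inequality and the three concentration bounds by one potential that contracts in expectation.
We replace the graph inequality by a count: in any sample of vertices, at most $\alpha$ receive no edge from the rest of the sample.
The algorithm and its tuning are unchanged, and the bound on the number of episodes improves by a constant factor.
\end{abstract}

\section{Introduction}
This paper simplifies the finite-time analysis of supervisory switching control.
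In this problem, an unknown plant belongs to a finite list of models, each with its own controller, and a supervisor must find the right controller by switching among them along one trajectory~\cite{liberzon,morse}.
A wrong choice may destabilize the loop, and the state is never reset.
The classical guarantees are asymptotic.

For partially observed linear plants, Sun and Jadbabaie first obtained an identification time nearly linear in the number $N$ of candidates~\cite{sj-online}.
They then showed that the data gathered under one controller can test many models at once~\cite{sj}.
This turns the problem into a bandit problem with side observations~\cite{mannor}, to which they apply the EXP3-IX rule~\cite{kocak}.
Their main result~\cite[Theorem~2]{sj} replaces the factor $N$ by the independence number $\alpha$ of the resulting graph.

Their proof, the only one we know of, follows the pattern of a high-probability regret analysis.
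It bounds the learner's estimated loss by that of the true model, and then uses three separate concentration arguments.
These control the true model's loss, the learner's loss, and the number of times each kind of controller is played.
The theorem, however, only needs the matching controller to win a majority vote.
We show that this follows from a first-moment computation.
Appendix~\ref{app:related} discusses related work and the origin of each tool.

\paragraph{Contributions.}
We prove both conclusions of \cite[Theorem~2]{sj} for the same algorithm, together with the testing guarantee on which they rest.
No lemma from \cite{sj} or from the bandit literature is assumed.
There are three simplifications.
\begin{enumerate}[wide, labelindent=3pt, label=\arabic*), itemsep=2pt]
\item \emph{One potential.}
Take the reciprocal of the probability of playing the matching controller, and divide it by $1+\eta$ each time that controller is played, where $\eta$ is the learning rate.
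This quantity contracts in expectation in every episode, but it cannot be small if the vote is lost.
One use of Markov's inequality then finishes the identification argument (Appendix~\ref{app:theorem}).
It needs $1280\,\alpha\log(N/\delta)$ episodes, compared with $2400\,\alpha\log(3N/\delta)$ in~\cite{sj}.

\item \emph{One count.}
The graph enters only through Lemma~\ref{lem:graph}, which is proved by counting the unobserved points of a random sample.
It takes the place of \cite[Lemma~4]{sj}, whose proof uses exponential clocks, a weighted Tur\'an inequality, level sets and an integration.

\item \emph{One inequality for both testing errors.}
A Gaussian integral that \cite{sj} uses for false acceptance also controls false rejection by the cross-moment test, once its parameter is allowed to be negative (Lemma~\ref{lem:gauss}).
This merges two arguments into one.
The rest of our analysis of the test follows~\cite{sj}.
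\end{enumerate}

\section{Problem settings}
There are $N$ candidate models and $N$ associated linear controllers, and the plant is the model with unknown index $i_\star$.
Connecting model $i$ to controller $j$ gives a known closed-loop system $M_{[i,j]}=(C_{[i,j]},A_{[i,j]},B_{[i,j]})$.
We use the closed-loop description on which the analysis of \cite{sj} is carried out: while controller $j$ is active,
\begin{equation}\label{eq:model}
x_{t+1}=A_{[i_\star,j]}x_t+B_{[i_\star,j]}u_t+w_t,\qquad y_t=C_{[i_\star,j]}x_t+\eta_t .
\end{equation}
The exploratory inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ and the noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$ are all independent, with positive variances.
The supervisor sees $u_t$ and $y_t$.
The system starts at rest, and we number time so that the first inputs are $u_1,w_1$; thus $x_1=0$.
Norms are Euclidean or operator norms, and a matrix is \emph{stable} if its spectral radius is below one.

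\begin{definition}\label{def:obs}
A system $(C,A,B)$ is \emph{$\varepsilon_c$-strictly observable with index $\nu$} if $\mathcal O:=[CA^{\nu-1};\dots;CA;C]$ satisfies $\norm{\mathcal Ox}\ge\varepsilon_c\norm{x}$ for all $x$.
\end{definition}

Fix positive integers $\nu,h$ and positive constants $\varepsilon_c,\gamma,\Lambda$.
Let $G_{[i,j]}$ be the matrix $[CA^{h-1}B,\dots,CAB,CB]$ formed from $M_{[i,j]}$.

\begin{assumption}\label{ass}
Every matched loop $M_{[j,j]}$ is stable, is $\varepsilon_c$-strictly observable with index $\nu$, and obeys the $\mathcal H_\infty$ bound $\sup_{|z|=1}\norm{C_{[j,j]}(zI-A_{[j,j]})^{-1}}\le\Lambda$.
Moreover, $\norm{G_{[i,j]}-G_{[j,j]}}>\gamma$ whenever $i\ne j$.
\end{assumption}

We use this assumption only through two consequences, both also drawn in~\cite{sj}: the matched loops are stable, and the graph of Definition~\ref{def:graph} has all self-loops.

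\section{Cross-model evaluation criterion}
This section recalls the test of \cite{sj} and states its guarantee.
Consider an episode with times $1,\dots,\tau$, in which controller $j$ is active and model $i$ is under test.
Assume $M_{[i,j]}$ is strictly observable, and write $C,A,B,G,\mathcal O$ for its matrices.
The episode has length $\tau=h+\tau_1+\tau_2$, and $\II$ denotes the set of its last $\tau_2$ times.

\subsection{Part 1: Estimating the state}
Choose an observer gain $K$ for which $F:=A-KC$ is stable.
For each $t\in\II$, a separate observer is started at time $s=t-h-\tau_1$ and run until it produces $\hat x_{t-h}$:
\begin{equation}\label{eq:observer}
\hat x_s=\mathcal O^\dagger[\bar y_{s+\nu-1};\dots;\bar y_s],\qquad
\hat x_{k+1}=F\hat x_k+Bu_k+Ky_k .
\end{equation}
Here $\bar y_k:=y_k-\sum_{l=s}^{k-1}CA^{k-1-l}Bu_l$ is the output with the predicted input response removed.

Let $\Theta\ge\sup_{|z|=1}\norm{(zI-F)^{-1}}^2$ and $\bar K\ge\norm K$ for all pairs to be tested, and put
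\[
\sigma_0:=\frac{1}{\varepsilon_c}\Big(\sigma_\eta+\sigma_w\sum_{k=0}^{\nu-2}\norm{CA^k}\Big),\qquad
\sigma_\infty^2:=\Theta(\sigma_w^2+\bar K^2\sigma_\eta^2),\qquad
\sigma_r^2:=\sigma_\infty^2+\sigma_w^2+\sigma_\eta^2 .
\]
The last quantity is the estimation variance used in~\cite{sj}.
We take the burn-in $\tau_1$ so that, for all these pairs,
\begin{equation}\label{eq:tau1}
\tau_1\ge\nu\qquad\text{and}\qquad\sigma_0\norm{F^{\tau_1}}\le\sigma_r-\sigma_\infty .
\end{equation}
Since $\sigma_0$ is at most exponential in $\nu$ and $\norm{F^k}$ decays geometrically, $\tau_1=O(\nu)$ suffices, with a system-dependent constant as in~\cite{sj}.
The second condition serves only to make the true model's estimation error $\sigma_r^2$-sub-Gaussian.
Any other $\tau_1\ge\nu$ with that property may be used.

\subsection{Part 2: Thresholding two moments}
With $z_t:=[u_{t-h};\dots;u_{t-1}]$, the prediction residual of model $i$ is
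\begin{equation}\label{eq:residual}
\widetilde y_t:=y_t-CA^h\hat x_{t-h}-Gz_t .
\end{equation}
The residual of the true model is pure noise, while that of a wrong model contains a linear function of $z_t$.
The test looks for this term along the following directions.

\begin{definition}[Probing directions]\label{def:probe}
The pair $(i,j)$ has \emph{$(\gamma,\Lambda)$-probing directions} if for each $i'\ne i$, with $\Delta_{i'}:=G_{[i',j]}-G_{[i,j]}$, some unit vector $a_{i'}$ satisfies
\[
\norm{a_{i'}^\top\Delta_{i'}}>\gamma\qquad\text{and}\qquad\sum_{k=0}^h\norm{a_{i'}^\top CA^k}^2\le\Lambda^2 .
\]
We then set $b_{i'}:=\Delta_{i'}^\top a_{i'}/\norm{a_{i'}^\top\Delta_{i'}}$.
\end{definition}

\subsection{Guarantee for the criterion}
For a confidence parameter $\delta_1\in(0,1)$, define
\[
\sigma^2:=\Lambda^2(\sigma_r^2+\sigma_w^2)+\sigma_\eta^2,\qquad
m:=\frac{4\sigma^2}{\sigma_u^2}\log\frac{2\sqrt2N}{\delta_1}.
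\]

\begin{algorithm}[ht]
\DontPrintSemicolon
Compute $\widetilde y_t$ for all $t\in\II$ from \eqref{eq:observer} and \eqref{eq:residual}.\;
For each $i'\neq i$, let $\Phi^{(1)}_{i'}=\frac1{\tau_2}\sum_{t\in\II}(a_{i'}^\top\widetilde y_t)^2$ and $\Phi^{(2)}_{i'}=\frac1{\tau_2}\sum_{t\in\II}(a_{i'}^\top\widetilde y_t)(b_{i'}^\top z_t)$.\;
Accept if $\Phi^{(1)}_{i'}\le\sigma_u^2m$ and $\Phi^{(2)}_{i'}\le\sigma_u^2\gamma/2$ for every $i'\ne i$. Otherwise reject.\;
\caption{Test of model $i$ under controller $j$ (Sun and Jadbabaie~\cite{sj})}
\label{alg:test}
\end{algorithm}

\begin{proposition}\label{prop:test}
Let $(i,j)$ satisfy Definitions~\ref{def:obs} and~\ref{def:probe}, let $\tau_1$ satisfy \eqref{eq:tau1}, and let
\begin{equation}\label{eq:tau2}
\tau_2\ge 8h\Big(1+\frac{m}{\gamma^2}\Big)\log\frac{2N}{\delta_1}.
\end{equation}
Given any history before the episode, with probability at least $1-\delta_1$, Algorithm~\ref{alg:test} accepts if $i=i_\star$ and rejects if $i\ne i_\star$.
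\end{proposition}

The right side of \eqref{eq:tau2} is exactly the sample horizon of \cite[Appendix~D]{sj}.
The proof is in Appendix~\ref{app:test}.

\section{Main algorithm and performance guarantees}
The pairs covered by Proposition~\ref{prop:test} form a graph.

\begin{definition}[Feedback-information graph]\label{def:graph}
On the vertex set $[N]$, draw an edge $j\to i$ when $(i,j)$ satisfies Definitions~\ref{def:obs} and~\ref{def:probe}.
The \emph{independence number} $\alpha$ is the largest size of a vertex set with no edge between distinct members.
\end{definition}

Assumption~\ref{ass} gives every self-loop.
Indeed, for $i=j$ we may take $a_{i'}$ to be a top left singular vector of $\Delta_{i'}$, and Parseval's identity \eqref{eq:parseval} gives the second condition of Definition~\ref{def:probe}.

The supervisor is Algorithm~\ref{alg:main}, written here with normalized weights.
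As in \cite{sj}, the letter $\eta$ without a subscript is the learning rate.

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $p_1$ be uniform on $[N]$.\;
\For{$\ell=1,\dots,L$}{
Draw $j_\ell\sim p_\ell$ and run controller $j_\ell$ for $\tau$ steps.\;
For each $i$, let $X_{\ell,i}=1$ if $j_\ell\to i$ and Algorithm~\ref{alg:test} rejects $i$, and $X_{\ell,i}=0$ otherwise.\;
Let $q_{\ell,i}=\sum_{j:\,j\to i}p_{\ell,j}$ and $\hat Z_{\ell,i}=X_{\ell,i}/(q_{\ell,i}+\beta)$.\;
Set $p_{\ell+1,i}=p_{\ell,i}e^{-\eta\hat Z_{\ell,i}}\big/\sum_kp_{\ell,k}e^{-\eta\hat Z_{\ell,k}}$.\;
}
From then on, run a controller $\hat\imath$ that occurs most often among $j_1,\dots,j_L$.\;
\caption{Graph-structured supervisor (Sun and Jadbabaie~\cite{sj})}
\label{alg:main}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{sj}}]\label{thm:main}
Under Assumption~\ref{ass}, let $\bar\alpha\ge\alpha$, $\beta=1/(80\bar\alpha)$ and $\eta=\beta/2$.
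Take $\tau$ from Proposition~\ref{prop:test} with $\delta_1\le1/17$.
Let $\delta_2\in(0,1)$ and
\[
L\ge1280\,\bar\alpha\log(N/\delta_2).
\]
There are deterministic constants $C_0,C_1>0$ such that, with probability at least $1-\delta_2$:
\begin{itemize}[wide, labelindent=3pt]
\item Algorithm~\ref{alg:main} commits to $\hat\imath=i_\star$.
\item For every $T>\tau L$,
\[
\sum_{t=1}^T\norm{x_t}^2\le C_0\sum_{t=1}^{\tau L}\big(\norm{u_t}^2+\norm{w_t}^2\big)+C_1\sum_{t=\tau L+1}^T\big(\norm{u_t}^2+\norm{w_t}^2\big).
\]
\end{itemize}
The constant $C_1$ depends only on $M_{[i_\star,i_\star]}$.
\end{theorem}

This includes the values $\delta_1=1/17$ and $L=2400\,\bar\alpha\log(3N/\delta_2)$ chosen in \cite[Appendix~E]{sj}.

\begin{proof}[Proof outline]
Let $H_\ell$ count the plays of $i_\star$ in the first $\ell$ episodes, and define
\begin{equation}\label{eq:potential}
V_\ell:=\frac{(1+\eta)^{-H_\ell}}{p_{\ell+1,i_\star}},\qquad V_0=N.
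\end{equation}
Probability placed on $i_\star$ lowers $V_\ell$ through the numerator, because $i_\star$ gets played.
Probability placed on a wrong model lowers $V_\ell$ through the denominator, provided that model is tested often enough.
Lemma~\ref{lem:graph} shows that most of the probability sits on such well-tested models, and we obtain $\EE V_L\le Ne^{-5\eta L/8}$.
A lost vote forces $V_L\ge e^{-\eta L/2}$, so it has probability at most $Ne^{-\eta L/8}$.
Once $\hat\imath=i_\star$, the gain bound is deterministic.
Appendix~\ref{app:theorem} gives the full proof.
\end{proof}

\section{Conclusion}
The guarantee of \cite{sj} rests on a Gaussian integral for the test, a count for the graph, and a contracting potential for the supervisor.
The last two use nothing about the plant except that each test errs with conditional probability at most $1/17$.
The identification bound therefore extends to any class of plants, linear or not, for which such tests can be built.

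\appendix

\section{Additional related work}\label{app:related}

\paragraph{Finite-time switching control.}
The setting, both algorithms, Proposition~\ref{prop:test} and Theorem~\ref{thm:main} are due to Sun and Jadbabaie~\cite{sj}.
From their analysis of the test we keep the expansion of the observer error, the convexity bound on the residual energy, the Gaussian integral, and the splitting of time modulo $h$.
The case $\rho=0$ of that integral is the usual exponential martingale behind self-normalized inequalities~\cite{bercu,pena}.
Nakamura, Ito and Ishii~\cite{nakamura} also switch by exponential weights, but they study regret for a known plant whose candidate controllers are all stabilizing.

\paragraph{Potentials for bandit algorithms.}
High-probability regret bounds for EXP3-IX appear in~\cite{luo,neu}.
Our bound on $e^{\eta\hat Z_{\ell,i_\star}}$ is a form of Neu's observation~\cite{neu} that implicit exploration controls exponential moments, which \cite{sj} also uses.
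The logarithm of $1/p_{\ell,i_\star}$ is the standard potential for exponential weights.
Denisov and Walton~\cite{denisov} use the reciprocal itself as a Lyapunov function for a policy gradient method.
The step taken here is to build the vote count into that reciprocal, so that a single expectation bounds the failure probability.

\paragraph{Feedback graphs.}
Bounds on sums such as $\sum_ip_i/(q_i+\beta)$ in terms of $\alpha$ go back to \cite{alon15,alon17,kocak,mannor}.
For directed graphs they are usually derived from Tur\'an's theorem and a discretization of $p$.
The version in \cite{sj} builds a random independent set in the manner of Caro and Wei.
Lemma~\ref{lem:graph} also builds a random independent set, but does so by the leave-one-out method of learning theory and geometric sampling~\cite{gartner,haussler}.

\section{Mathematical preliminaries}\label{app:prelim}
For a stable matrix $F$ and a vector $v$, Parseval's identity reads
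\begin{equation}\label{eq:parseval}
\sum_{k\ge0}\norm{v^\top F^k}^2=\frac1{2\pi}\int_0^{2\pi}\norm{v^\top(e^{\mathrm i\omega}I-F)^{-1}}^2\,d\omega .
\end{equation}

The first lemma places no bound on the offsets $v_t$, which is why it applies to unstable loops.

\begin{lemma}\label{lem:gauss}
Let $(\GG_t)$ be a filtration and $\rho$ a constant.
For $n$ consecutive times $t$, let $r_t=\rho g_t+v_t$, where $v_t$ is $\GG_{t-h}$-measurable, and $g_t\sim\mathcal N(0,1)$ is $\GG_t$-measurable and independent of $\GG_{t-h}$.
Put $\phi_1=\frac1n\sum_tr_t^2$ and $\phi_2=\frac1n\sum_tr_tg_t$.
For every $\kappa>0$ and every real $\lambda$ with $1+\lambda\rho>0$,
\[
Y:=\log(1+\lambda\rho)-\lambda\phi_2-\tfrac12\lambda^2\phi_1
\qquad\text{satisfies}\qquad
\PP(Y\ge\kappa)\le e^{-\kappa n/h}.
\]
\end{lemma}
\begin{proof}
We have $nY=\sum_tY_t$ with $Y_t:=\log(1+\lambda\rho)-\lambda r_tg_t-\frac12\lambda^2r_t^2$.
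Completing the square,
\[
\EE[e^{Y_t}\mid\GG_{t-h}]=\frac{1+\lambda\rho}{\sqrt{2\pi}}\int_\RR e^{-((1+\lambda\rho)g+\lambda v_t)^2/2}\,dg=1 .
\]
Let $S_c$ be the sum of $Y_t$ over $t\equiv c\pmod h$.
Since $Y_t$ is $\GG_t$-measurable, the tower rule gives $\EE e^{S_c}=1$.
By convexity, $\EE e^{nY/h}\le\frac1h\sum_{c=0}^{h-1}\EE e^{S_c}=1$.
Now apply Markov's inequality.
\end{proof}

The second lemma is all that we need about the graph.

\begin{lemma}\label{lem:graph}
Take a directed graph on $[N]$ with all self-loops and independence number $\alpha$.
Let $p$ be a probability vector and $q_i=\sum_{j:\,j\to i}p_j$.
For every $\mu>0$ and every integer $n\ge1$,
\[
\sum_i\frac{p_iq_i}{q_i+\mu}\ge\frac{1-\alpha/(n+1)}{1+n\mu}.
\]
\end{lemma}
\begin{proof}
Make $n+1$ independent draws from $p$, and call a draw \emph{unobserved} if no other draw has an edge to it.
The unobserved draws are pairwise nonadjacent, and they are distinct vertices because of the self-loops.
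So there are at most $\alpha$ of them, and taking expectations gives
\[
(n+1)\sum_ip_i(1-q_i)^n\le\alpha .
\]
Since $1-(1-q_i)^n\le\min\{1,nq_i\}$, we also have $(q_i+\mu)\big(1-(1-q_i)^n\big)\le(1+n\mu)q_i$.
Multiply this by $p_i/(q_i+\mu)$ and sum over $i$.
\end{proof}

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}
Condition throughout on the history before the episode and on the active controller.
Let $\GG_t$ be generated by all the noises $w,\eta$ of the episode together with $u_1,\dots,u_{t-1}$.
Because $\tau_1\ge\nu$, both $x_{t-h}$ and $\hat x_{t-h}$ are $\GG_{t-h}$-measurable.
Unrolling \eqref{eq:model} for $h$ steps therefore gives
\[
\widetilde y_t=(G_{[i_\star,j]}-G_{[i,j]})z_t+(\text{a $\GG_{t-h}$-measurable vector}).
\]
Take any $i'\ne i$ if $i=i_\star$, and take $i'=i_\star$ otherwise.
Then Lemma~\ref{lem:gauss} applies on $\II$ with
\[
r_t=a_{i'}^\top\widetilde y_t/\sigma_u,\qquad g_t=b_{i'}^\top z_t/\sigma_u,\qquad n=\tau_2 .
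\]
We have $\rho=0$ in the first case and $\rho=\norm{a_{i_\star}^\top\Delta_{i_\star}}>\gamma$ in the second.
The two checks for $i'$ in Algorithm~\ref{alg:test} read $\phi_1\le m$ and $\phi_2\le\gamma/2$.
Set $\kappa:=\gamma^2/(8(m+\gamma^2))$, so that $e^{-\kappa\tau_2/h}\le\delta_1/(2N)$ by \eqref{eq:tau2}.

\subsection{The state estimation error}
Suppose $i=i_\star$, and let $e_k=x_k-\hat x_k$ for the observer started at $s=t-h-\tau_1$.
Then $e_s=-\mathcal O^\dagger\xi$, where $\xi$ has blocks $\eta_k+\sum_{l=s}^{k-1}CA^{k-1-l}w_l$ for $s\le k<s+\nu$.
The norm of a block Toeplitz matrix is at most the sum of the norms of its defining blocks, so $e_s$ has standard deviation at most $\sigma_0$ along any unit vector.
Next, $e_{k+1}=Fe_k+w_k-K\eta_k$, and hence
\[
e_{t-h}=F^{\tau_1}e_s+\sum_{k=0}^{\tau_1-1}F^k(w_{t-h-1-k}-K\eta_{t-h-1-k}).
\]
This is a centered Gaussian vector that depends only on noises at times $s,\dots,t-h-1$.
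By \eqref{eq:parseval}, the triangle inequality in $L^2$ and \eqref{eq:tau1}, its standard deviation along any unit vector is at most $\sigma_0\norm{F^{\tau_1}}+\sigma_\infty\le\sigma_r$.

\subsection{The case $i=i_\star$}
The residual $\widetilde y_t=CA^he_{t-h}+\sum_{k=1}^hCA^{k-1}w_{t-k}+\eta_t$ is a sum of independent centered Gaussians.
By Definition~\ref{def:probe}, $a_{i'}^\top\widetilde y_t$ has variance at most $\sigma^2$, so $\EE\exp\big((a_{i'}^\top\widetilde y_t)^2/(4\sigma^2)\big)\le\sqrt2$.
Convexity gives $\EE\exp\big(\sigma_u^2\phi_1/(4\sigma^2)\big)\le\sqrt2$, and Markov's inequality gives $\PP(\phi_1>m)\le\delta_1/(2N)$.

Now take $\lambda=-\gamma/(2m)$ in Lemma~\ref{lem:gauss}.
If $\phi_1\le m$ and $\phi_2>\gamma/2$, then $Y\ge\gamma^2/(8m)\ge\kappa$.
This event therefore also has probability at most $\delta_1/(2N)$.
Summing over $i'$ bounds the probability of rejection by $\delta_1$.

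\subsection{The case $i\ne i_\star$}
Take $\lambda=\gamma/(2(m+\gamma^2))$, and note that $\log(1+\lambda\rho)\ge\log(1+\lambda\gamma)\ge\lambda\gamma-\frac12\lambda^2\gamma^2$.
Acceptance requires $\phi_1\le m$ and $\phi_2\le\gamma/2$, which give
\[
Y\ge\tfrac12\lambda\gamma-\tfrac12\lambda^2(m+\gamma^2)=\kappa .
\]
By Lemma~\ref{lem:gauss}, this has probability at most $\delta_1/(2N)$. \qed

\begin{remark}
The statement of \cite[Proposition~1]{sj} gives the order of $\tau_2$ without the summand $1$ in \eqref{eq:tau2}, although the proof there includes it.
For fixed $\delta_1$, such as $1/17$, that form holds too, because the summand may be replaced by $6m/(\delta_1\gamma)^2$.
Only the case where this quantity is below $1$ needs an argument.
For $i=i_\star$, the bound $Y\ge\gamma^2/(8m)$ already makes the summand unnecessary.
For $i\ne i_\star$, acceptance forces $r_t^2\le2m$ for at least half of the times in $\II$.
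Each $r_t$ has density at most $1/(\sqrt{2\pi}\gamma)$, so Markov's inequality bounds the probability of acceptance by $4\sqrt{m/(\pi\gamma^2)}<\delta_1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\subsection*{Part 1: Sample complexity bound}
Fix an episode $\ell$, drop the index $\ell$, write $\star$ for $i_\star$, and let $J=\mathbb I\{j_\ell=i_\star\}$.
Note that $q_i\ge p_i>0$ for all $i$, and that $\eta=1/(160\bar\alpha)\le1/160$.

\paragraph{Step 1: One update.}
We use $e^x\le1/(1-x)$ for $x<1$, first with $x=\eta\hat Z_\star$ and then with $x=-\eta\hat Z_i$.
Since $X_i\in\{0,1\}$ and $\eta<\beta$, this gives
\[
e^{\eta\hat Z_\star}\le1+\frac{\eta X_\star}{q_\star},\qquad
\sum_ip_ie^{-\eta\hat Z_i}\le1-\eta D,
\qquad\text{where }D:=\sum_{i\ne\star}\frac{p_iX_i}{q_i+\beta+\eta}.
\]
The potential \eqref{eq:potential} therefore satisfies
\begin{equation}\label{eq:step}
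\frac{V_\ell}{V_{\ell-1}}
=\frac{e^{\eta\hat Z_\star}\sum_ip_ie^{-\eta\hat Z_i}}{1+\eta J}
\le\Big(1+\frac{\eta X_\star}{q_\star}\Big)\Big(1-\frac{\eta(D+J)}{1+\eta J}\Big)
\le1+\frac{\eta X_\star}{q_\star}-\frac{\eta(D+J)}{1+\eta}.
\end{equation}

\paragraph{Step 2: Contraction.}
Let $\EE_\ell$ denote expectation given the history before $j_\ell$ is drawn.
Model $i$ is tested with probability $q_i$.
Proposition~\ref{prop:test} thus gives $\EE_\ell X_\star\le q_\star/17$, and $\EE_\ell X_i\ge16q_i/17$ for $i\ne\star$.
Also $\EE_\ell J=p_\star$, which supplies the term $i=\star$ missing from $D$.
Lemma~\ref{lem:graph}, with $\mu=\beta+\eta=3/(160\bar\alpha)$ and $n=\lfloor8\bar\alpha\rfloor$, now yields
\[
\EE_\ell[D+J]\ge\frac{16}{17}\sum_{i=1}^N\frac{p_iq_i}{q_i+\beta+\eta}
\ge\frac{16}{17}\cdot\frac{1-1/8}{1+3/20}\ge\frac{12}{17}.
\]
Substituting into \eqref{eq:step},
\[
\frac{\EE_\ell V_\ell}{V_{\ell-1}}\le1+\frac{\eta}{17}-\frac{160}{161}\cdot\frac{12\eta}{17}\le1-\frac{5\eta}{8}.
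\]
Hence $\EE V_L\le Ne^{-5\eta L/8}$.

\paragraph{Step 3: The vote.}
If $\hat\imath\ne i_\star$, then $H_L\le L/2$, and so $V_L\ge(1+\eta)^{-L/2}\ge e^{-\eta L/2}$.
By Markov's inequality,
\[
\PP(\hat\imath\ne i_\star)\le Ne^{-\eta L/8}=Ne^{-L/(1280\bar\alpha)}\le\delta_2 .
\]

\subsection*{Part 2: System stability}
Suppose $\hat\imath=i_\star$.
Let $A_t,B_t$ be the matrices in force in \eqref{eq:model} at time $t$, and put $d_t=B_tu_t+w_t$.
Then
\[
x_t=\sum_{s<t}A_{t-1}\cdots A_{s+1}d_s,\qquad
\norm{d_s}^2\le(1+\norm{B_s}^2)(\norm{u_s}^2+\norm{w_s}^2).
\]
Choose $c\ge1$ and $\theta\in(0,1)$ with $\norm{A_{[i_\star,i_\star]}^k}\le c\theta^k$ for all $k\ge0$, and let $R=\max\{1,\max_j\norm{A_{[i_\star,j]}}\}$.
Every factor $A_k$ with $k>\tau L$ equals $A_{[i_\star,i_\star]}$.
Therefore $\norm{A_{t-1}\cdots A_{s+1}}\le c\,\theta^{t-s-1}\Gamma_s$, where $\Gamma_s=(R/\theta)^{\tau L}$ for $s\le\tau L$ and $\Gamma_s=1$ for $s>\tau L$.
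Convolution with $(\theta^k)_{k\ge0}$ has norm at most $1/(1-\theta)$ on $\ell^2$, so
\[
\sum_{t=1}^T\norm{x_t}^2\le\frac{c^2}{(1-\theta)^2}\sum_{s=1}^T\Gamma_s^2\norm{d_s}^2 .
\]
This is the claimed bound, with
\[
C_0=\frac{c^2(R/\theta)^{2\tau L}}{(1-\theta)^2}\Big(1+\max_j\norm{B_{[i_\star,j]}}^2\Big),\qquad
C_1=\frac{c^2}{(1-\theta)^2}\Big(1+\norm{B_{[i_\star,i_\star]}}^2\Big).
\]
The proof of Theorem~\ref{thm:main} is complete. \qed

\end{document}
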